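# The Price of Confidence Bounds: Optimal PAC Submodular Maximization for Sensor Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Many submodular objectives, including information gain, are accessible only through confidence bounds that may be biased and are expensive to tighten. PAC greedy maximization shows that such bounds suffice, but leaves open what they must cost. We determine this cost. Suppose that accuracy $\omega$ costs $\omega^{-p}$ and that we must choose $k$ of $n$ elements with approximation ratio $1-e^{-1}-\epsilon$, where $n$ is large and the optimal value is constant. For small fixed $\epsilon$, the optimal cost is $\tilde\Theta(nk^{\max(p/2,\,p-1)})$, with a transition at the Hoeffding rate $p=2$. For $p\ge2$ we also determine the dependence on $\epsilon$: the optimal cost is $\tilde\Theta(n(k/\epsilon)^{p-1})$ down to $\epsilon=1/k$, where it stops growing. This is a factor $k^2/\epsilon$ below PAC greedy maximization. The key fact is that greedy maximization keeps its guarantee when the elements receive large random handicaps, which make close comparisons rare.

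## 1 Introduction

A set function $F$ on $\mathcal X=\{1,\dots,n\}$ is *submodular* if the *marginal gain* $\Delta(i|\mathcal A)=F(\mathcal A\cup i)-F(\mathcal A)$ of an element $i\notin\mathcal A$ can only decrease as $\mathcal A$ grows. A standard example is the information that conditionally independent sensors give about a hidden state [Krause and Guestrin, 2005]. We seek $k$ elements whose value approaches $\mathrm{OPT}=\max_{|\mathcal A|\le k}F(\mathcal A)$.

Satsangi, Whiteson and Oliehoek [2016] observed that in sensor selection $F$ often has neither a tractable formula nor an unbiased estimator. Their *PAC greedy maximization* needs only confidence bounds that tighten as more computation is spent. They proposed making it more efficient through better best-arm identification.

This raises a basic question: how much computation must *any* method spend on tightening? A greedy step has to separate marginal gains that differ by $\epsilon\cdot\mathrm{OPT}/k$. It may therefore seem that every element must be evaluated to that accuracy at least once.

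In this paper, we show that much less suffices, and we prove matching lower bounds. The table gives worst-case costs when accuracy $\omega$ costs $\omega^{-p}$. It omits logarithms and a common factor $\mathrm{OPT}^{-p}$, and takes $n$ large and $\epsilon\ge 1/k$.

| Method | Cost |
|---|---|
| PAC greedy maximization | $nk^{p+1}/\epsilon^{p}$ |
| Lazier greedy maximization with the same bounds | $nk^{p}/\epsilon^{p}$ |
| This paper, $p\le2$, fixed $\epsilon$ (optimal) | $nk^{p/2}$ |
| This paper, $p\ge2$ (optimal) | $nk^{p-1}/\epsilon^{p-1}$ |

For $p\ge2$, the whole selection thus costs as much as accurately evaluating an $\epsilon/k$ fraction of the elements once. For unbiased samples, the leading term becomes $nk/\epsilon$ in place of $nk^2/\epsilon^2$.

## 2 Background

Throughout, $F:2^{\mathcal X}\to[0,1]$ is monotone and submodular, $\mathrm{OPT}>0$, and $\mathcal A^*$ is an optimal set of size $k$. PAC greedy maximization rests on the robust form of the classical greedy bound.

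**Theorem 1** (Nemhauser et al., 1978; see also Satsangi et al., 2016). *If each of $k$ steps adds an element whose marginal gain is within $\epsilon_1$ of the largest, the result has value at least $(1-(1-1/k)^k)\mathrm{OPT}-k\epsilon_1$.*

We also use fractional solutions. For $y\in\mathbb R_+^n$, write $|y|=\sum_i y_i$, and let the random set $P(y)$ contain each $i$ independently with probability $1-e^{-y_i}$. Then $P(y+y')$ is distributed as the union of independent copies of $P(y)$ and $P(y')$. For $C\subseteq\mathcal X$, define
$$\Phi(C,y)=\mathbb E\,F(C\cup P(y)),\qquad G_i(C,y)=\mathbb E\,\Delta(i|C\cup P(y)).$$
Then $G_i=\partial\Phi/\partial y_i$. Each $G_i$ is nonincreasing in $C$ and $y$, and is 1-Lipschitz in $y$ for the $\ell_1$ norm. Submodularity gives
$$\sum_{o\in\mathcal A^*\setminus C}G_o(C,y)\ge \mathrm{OPT}-\Phi(C,y).\tag{1}$$
Let $\psi(t)$ be the expected value of $C$ together with $t$ independent draws from $y/|y|$, interpolated linearly between integers. It is nondecreasing and concave. Since $P(y)$ consists of a Poisson number of such draws, Jensen's inequality gives
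$$\psi(|y|)\ge\Phi(C,y).\tag{2}$$

## 3 Problem Setting

Fix a constant $p>0$.

**Assumption 1.** For $\mathcal A\subseteq\mathcal X$ and $\omega\in(0,1]$, the call $\mathtt{tighten}(\mathcal A,\omega)$ costs $\omega^{-p}$ and returns a number within $\omega$ of $F(\mathcal A)$. The error is otherwise arbitrary and may depend on all earlier calls.

Bounds that hold only with conditional probability $2/3$ reduce to this case, at logarithmic extra cost, by taking medians. Unlike Satsangi et al., we allow calls on sets with more than $k$ elements.

Unbiased samples of bounded variance give $p=2$. Sensor selection also produces larger exponents. Suppose the hidden state has $N$ values and $F$ is information gain divided by $\log N$. The plug-in entropy of $M$ posterior samples has bias at most $\log(1+(N-1)/M)$ [Paninski, 2003]. Taking $M=O(N/\omega)$ and averaging over $O(\omega^{-2})$ simulated observations uses $O(N\omega^{-3})$ posterior samples, so $p=3$.

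Our algorithms use a scale $v\le1$ satisfying
$$v/8\le\mathrm{OPT}\le v.\tag{3}$$
The proof of Theorem 2 shows how to find one. Let $\ell=\log(2n/v)$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\ell$. *With high probability* means with failure probability $e^{-a\ell}$, for a constant $a$ of our choice. We write $K$ for a sufficiently large constant and $\bar\epsilon=\max(\epsilon,1/k)$.

## 4 Method

### 4.1 Sharing evaluations

One evaluation of a random set carries information about all of its elements. To exploit this, we must first remove most of the bias.

Given $\omega_1\le\omega_0\le1$, the procedure $\mathtt{sample}(\mathcal A)$ computes $x_j=\mathtt{tighten}(\mathcal A,2^{-j}\omega_0)$ for $j=0,1,\dots$. After each call it continues with probability $1/4$, and it stops at the latest at $j=m=\lceil\log_2(\omega_0/\omega_1)\rceil$. If $J$ is the last index reached, it returns
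$$X=x_0+\sum_{j=1}^J4^j(x_j-x_{j-1}).$$

Algorithm 1 first adds a few elements that make all marginal gains small, so that random sets have nearly constant value. It then optimizes a fractional solution. A uniform component $\pi\mathbf 1$ lets it estimate all $G_i$ from the same samples.

**Algorithm 1** $\mathtt{flat\text{-}max}(v,\epsilon)$

1. Set $L=K\ell/\epsilon$, $\pi=k/(nL^2)$, $C=\emptyset$ and $\tau=1$.
2. While $\tau>L^2v/k$:
   - Set $D=\mathcal X$ and repeat the following $O(\ell)$ times. Estimate every $G_i(C,\pi\mathbf 1)$ within $\tau/20$. Delete from $D$ the elements with estimate below $\tau/5$. If $D\ne\emptyset$, add $\lceil100v/\tau\rceil$ independent uniform draws from $D$ to $C$.
   - Add $O(\ell)$ independent copies of $P(\pi\mathbf 1)$ to $C$, and halve $\tau$.
3. If $|C|>\epsilon k/100$, return $\emptyset$.
4. Run multiplicative weights on $\{y\ge0:|y|=k\}$ for $O(L^4\ell/\epsilon^2)$ steps. At $y$, use as gains the following numbers, estimated within $\epsilon v/(1000k)$:
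$$g_i(y)=\int_0^1e^{z-1}G_i(C,\pi\mathbf 1+zy)\,dz.$$
5. Form $O(1/\epsilon)$ independent candidates. For each, choose a uniformly random iterate $y$ and add to $C$ a total of $k-|C|$ draws proportional to $\pi\mathbf 1+y$. Evaluate the candidates within $\epsilon v/100$ and return the best.

### 4.2 Random handicaps

The optimal dependence on $\epsilon$ needs a different idea. Algorithm 2 is greedy, but in each round it subtracts an independent exponential *handicap* $h_i$ from each marginal gain. Most elements are then pruned while their bounds are still wide.

The winner may have a poor marginal gain. However, the more it risks losing, the more likely it is to belong to $\mathcal A^*$. Selecting an element of $\mathcal A^*$ removes a term from the sum in (1), which helps in every later round. We will show that this pays for the losses.

To share evaluations without distorting marginal gains, the algorithm also builds a fractional *background* $y$. Elements under evaluation can then stand in for similar elements of the background. The parameters are
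$$\alpha=\frac{\bar\epsilon}K,\qquad w=\frac{\alpha v}{k\log(ek)},\qquad \lambda=\frac{kw}{n\log(1/w)},\qquad\gamma=w^3 .$$
Below, $G_i$ means $G_i(C,y)$ for the current state, and $r$ is the remaining budget.

**Algorithm 2** $\mathtt{handicap\text{-}max}(v,\epsilon)$

1. Set $C=\emptyset$, $y=0$, $r=k$ and $\tau=\infty$.
2. While $r\ge1$, perform a *round*. Run $\mathtt{race}$. If it returns an element, add that element to $C$ and decrease $r$ by 1. Otherwise run $\mathtt{pour}$.
3. Round $(C,y)$ to a set, as described in the proof of Theorem 3.

**Algorithm 3** $\mathtt{race}$

1. Draw independent exponential handicaps $h_i$ of rate $c=Kk/(vr)$. Set $S=\mathcal X$.
2. For each *stage* $d=1,\frac12,\frac14,\dots$ with $d\ge w$:
   - Obtain $\hat G_i$ within $d$ of $G_i$ for all $i\in S$. For $d=1$, take $\hat G_i=0$.
   - Delete from $S$ every $i$ with $\hat G_i-h_i<\max\{\tau,\max_{j\in S}(\hat G_j-h_j)\}-2d$.
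3. Return any element of $S$, if one is left.

**Algorithm 4** $\mathtt{pour}$

Set $\tau'=\min(\tau-wk/r,\ 2v/k)$ and repeat the following *step*.

1. Draw a pool of $\tilde O(w^{-2})$ independent copies of $C\cup P(y)$. Let $\bar G_i$ be the exact average of $\Delta(i|\cdot)$ over the pool. Draw $\theta$ uniformly from $[\tau'-w,\tau']$, and let
$$D=\Big\{i:\ y_i<\frac\lambda w,\ \ \bar G_i+\frac{\lambda}{y_i+\lambda}\ge\theta\Big\}.$$
2. From $\tilde O((\gamma w)^{-2})$ uniformly random elements, compute $f$ with $0\le f-|D|/n\le\gamma w/2$.
3. If $f\le\gamma$, set $\tau=\tau'$ (or $\tau=-\infty$ if $\tau'<0$) and stop.
4. Otherwise add $\gamma/n$ to $y_i$ for all $i\in D$, and decrease $r$ by $\gamma f$. Stop if this call has decreased $r$ by at least $1/2$.

The vector $y$ and the sets $D$ are never written out. Lemma 6 shows how to compute the few coordinates that are needed.

## 5 PAC Bounds

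We first analyze shared evaluation.

**Lemma 1.** *Conditionally on the past, the output $X$ of $\mathtt{sample}(\mathcal A)$ satisfies $|\mathbb EX-F(\mathcal A)|\le\omega_1$ and $\mathbb E(X-F(\mathcal A))^2\le36(m+1)\omega_0^2$. Its expected cost is $O\big((m+1)\max(\omega_0^{-p},\ \omega_0^{-2}\omega_1^{2-p})\big)$.*

*Proof.* Let $x_0,\dots,x_m$ be the answers that would be given if the procedure did not stop early. They are independent of $J$, and $\Pr(J\ge j)=4^{-j}$. Hence $\mathbb EX=\mathbb Ex_m$. Since $|x_j-x_{j-1}|\le3\cdot2^{-j}\omega_0$, we have $|X-F(\mathcal A)|\le6\cdot2^J\omega_0$, which gives the second moment. The expected cost is $\sum_{j\le m}4^{-j}(2^{-j}\omega_0)^{-p}$. ∎

In all our uses, $m=O(\ell)$.

**Lemma 2.** *Let $Q$ be a random set that we can draw, and let $R=P(\pi\mathbf 1_S)$ be independent of it, with $0<\pi\le1$. Suppose that $\operatorname{Var}F(Q\cup R)\le\sigma^2$ and that $\Delta(i|Q\cup R)\le\sigma$ always. With high probability, we can estimate $\mathbb E\Delta(i|Q\cup R)$ within $d$ for all $i\in S$, using $\tilde O\big(1+(\sigma^2+\omega_0^2)/(\pi d^2)\big)$ calls to $\mathtt{sample}$ with $\omega_1\le d/8$.*

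*Proof.* Draw independent pairs $(Q,R)$ and $(Q',R')$, and let $X,X'$ be the samples of their unions. Put $\xi_i=\mathbf 1[i\in R]/(1-e^{-\pi})-1$. Then $\mathbb E\xi_i=0$, $\mathbb E|\xi_i|\le2$, and
$$\mathbb E[\xi_iF(Q\cup R)]=\mathbb E[F(Q\cup R)\mid i\in R]-\mathbb EF(Q\cup R)=\mathbb E\Delta(i|Q\cup R).$$
Given the past, the mean of $\xi_i(X-X')$ is therefore within $4\omega_1\le d/2$ of the target. Splitting on whether $i\in R$ bounds its second moment by $\tilde O((\sigma^2+\omega_0^2)/\pi)$.

Average this variable over a block of the stated length. Martingale differences are orthogonal, so by Chebyshev's inequality the average is within $d$ of the target with conditional probability at least $3/4$. Take the median of $O(\ell)$ blocks. The same samples serve every $i$. ∎

**Theorem 2.** *For every $p>0$ and fixed $\epsilon\in(0,1/10]$, there is an algorithm that, with probability at least $2/3$, returns at most $k$ elements of value at least $(1-e^{-1}-\epsilon)\mathrm{OPT}$ at cost*
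$$\tilde O\big(nk^{\max(p/2,\,p-1)}/\mathrm{OPT}^p\big).$$

*Proof.* Assume (3) for now. If $k<L^2$, Theorem 1 with $\epsilon_1=\epsilon v/(8k)$ gives the result at cost $\tilde O(n/v^p)$. Otherwise run Algorithm 1.

**Part A: small marginal gains.** We claim that step 2 maintains $\Delta(i|C)\le\tau$ for all $i$. An element deleted from $D$ has $G_i(C,\pi\mathbf 1)\le\tau/4$ from then on. An element that is kept has $\Delta(i|C)\ge3\tau/20$.

The $j=\lceil100v/\tau\rceil\le k$ draws from $D$ gain at most $\mathrm{OPT}$ in total, and their expected gains are nonincreasing. One further draw would thus gain at most $v/j\le\tau/100$ in expectation. So the expected fraction of $D$ kept at the next test is at most $1/15$, and $D$ becomes empty with high probability.

By Markov's inequality, each copy of $P(\pi\mathbf 1)$ then brings a given marginal gain down to $\tau/2$ with probability at least $1/2$. This proves the claim with high probability. The expected size of $C$ is $O(\ell^2k/L^2)$, so step 3 is passed with probability $0.99$.

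**Part B: value.** Let $\varphi(z)=\Phi(C,\pi\mathbf 1+zy)$. By (1),
$$\sum_{o\in\mathcal A^*}g_o(y)-\langle g(y),y\rangle\ge\int_0^1e^{z-1}\big(\mathrm{OPT}-\varphi-\varphi'\big)\,dz\ge(1-e^{-1})\mathrm{OPT}-\varphi(1).$$
All gains lie in $[0,L^2v/k]$. Over $T$ steps, multiplicative weights therefore has average regret $O(L^2v\sqrt{\log n/T})$ [Freund and Schapire, 1997]. Including the estimation error, the left side averages at most $\epsilon v/100$ over the iterates.

By (2) and concavity, step 5 retains a fraction $(k-|C|)/(k+k/L^2)\ge1-\epsilon/10$ of $\varphi(1)$. A candidate thus has expected value at least $(1-e^{-1}-\epsilon/2)\mathrm{OPT}$. Its value is at most $\mathrm{OPT}$, so it reaches $(1-e^{-1}-3\epsilon/4)\mathrm{OPT}$ with probability at least $\epsilon/4$. The returned candidate is therefore good with probability $0.99$.

**Part C: cost.** Replace each integral by a Riemann sum with $O(L^2/\epsilon)$ points. This is accurate enough because the integrand has total variation $O(L^2v/k)$.

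When marginal gains are at most $\tau$ and the fractional mass is at most $2k$, the Efron–Stein inequality permits $\sigma^2=2k\tau^2$ in Lemma 2. Take $\omega_0=v/\sqrt k$ and $\omega_1=\epsilon v/(Kk)$. Each of the $\tilde O(1)$ uses of Lemma 2 then needs $\tilde O(n)$ samples. By Lemma 1, a sample has expected cost $\tilde O(\max(k^{p/2},k^{p-1})/v^p)$. Markov's inequality bounds the total.

**Part D: finding $v$.** Try $v=1,\frac12,\dots$. For each value, run the above a constant number of times with $\epsilon=1/10$, and evaluate the outputs within $v/100$. Stop when some estimate is at least $v/5$, which implies $\mathrm{OPT}\ge v/8$. With probability $0.99$, we stop no later than the value with $v/2<\mathrm{OPT}\le v$. The cost bound of Part C does not depend on (3), so the costs sum geometrically. ∎

We now turn to Algorithm 2, assuming $k\ge6$ and $n\ge w^{-7}$. Lemmas 3–5 concern runs in which all estimates have their stated accuracy and $|\bar G_i-G_i|\le w$. Lemma 6 shows that such runs are likely.

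Write $s_i=G_i-h_i$ and $s^*=\max_is_i$. Round $j$ starts with budget $r_j\ge1$ and spends $\beta_j\in[0,1]$. Comparison with an integral gives
$$\sum_j\beta_j/r_j\le\log(ek).\tag{4}$$

**Lemma 3.**

*(a) An element returned by $\mathtt{race}$ has $s_i\ge\max(\tau,s^*)-8w$. If none is returned, then $s^*<\tau$.*

*(b) Every element entering a stage $d\le1/2$ has $s_i\ge\max(\tau,s^*)-8d$. It also has $h_i\le16d$, unless it lies in a set $E$ of expected size at most 2.*

*Proof.* If $s^*\ge\tau$, the best element is never deleted. So in every case, a survivor of stage $d$ has $s_i\ge\max(\tau,s^*)-4d$. This gives (a) and the first half of (b).

Let $E=\{i:G_i-h_i/2\ge\max_{j\ne i}s_j\}$. An element with $s_i\ge s^*-8d$ and $h_i>16d$ lies in $E$. Since $\Pr(h_i\le2u)\le2\Pr(h_i\le u)$ for all $u$, we have $\Pr(i\in E)\le2\Pr(s_i=s^*)$. Sum over $i$. ∎

Define the potential $B(y)=\lambda\sum_i\log(1+y_i/\lambda)$.

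**Lemma 4.**

*(a) At all times, all but $\gamma n$ elements satisfy $y_i\ge\lambda/w$ or $G_i+\lambda/(y_i+\lambda)\le\tau+w$.*

*(b) A call to $\mathtt{pour}$ that starts from $(r,\tau)$ and spends $\beta$ increases $\Phi+B$ by at least $\beta(\min(\tau,2v/k)-6wk/r)$.*

*(c) Always $y_i\le2\lambda/w$ and $B\le2\alpha v$. The total budget spent by $\mathtt{pour}$ lies between $|y|$ and $k/3$.*

*(d) $\sum_j1/r_j=O(K\log k)$, and there are $O(1/w)$ rounds.*

*Proof.* (a) This is trivial for $\tau=\infty$. When $\tau$ is lowered, it holds outside the last set $D$, and $|D|\le\gamma n$. If $\tau'<0$, that set contains every $i$ with $y_i<\lambda/w$. The property persists as $C$ and $y$ grow.

(b) A step that increases $y$ adds mass $\mu=\gamma|D|/n\le\gamma$. Since $f>\gamma$, it spends between $\mu$ and $(1+w)\mu$. Writing $\operatorname{avg}$ for the average over $D$, it increases $\Phi$ by at least
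$$(1-e^{-\mu})\operatorname{avg}G_i\ge\mu(\operatorname{avg}G_i-w).$$
Since $\gamma/(n\lambda)\le w$, it increases $B$ by at least $\mu(\operatorname{avg}\lambda/(y_i+\lambda)-w)$. The total increase is nonnegative and at least $\mu(\tau'-4w)$. This is at least $\tau'-5w$ per unit spent.

(c) A coordinate grows only while it is below $\lambda/w$, and by $\gamma/n\le\lambda/w$ at a time. Hence $B\le n\lambda\log(1+2/w)\le2kw\le2\alpha v$. The budget spent is at most $(1+w)|y|\le2(1+w)k/\log(1/w)\le k/3$.

(d) By (4), rounds with $\beta_j\ge1/2$ contribute at most $2\log(ek)$. Every other round lowers $\tau$. Apart from the first and last of these, it lowers $\tau$ by $wk/r_j$ within $[0,2v/k]$. Such rounds contribute at most $2+2v/(wk^2)\le2+2K\log(ek)$. Finally, the number of rounds is at most $k\sum_j1/r_j$. ∎

The next lemma is the central one. It shows that the handicaps cost essentially nothing.

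**Lemma 5.** *Except on an event of probability $0.01$, at the end of step 2 of Algorithm 2,*
$$\mathrm{OPT}-\Phi\le\max\Big\{\frac{\mathrm{OPT}}4,\ \ \mathrm{OPT}\prod_j\Big(1-\frac{\beta_j}k\Big)+O(\alpha v)\Big\},$$
*where the implied constant does not depend on $K$.*

*Proof.* Part A bounds the loss in one round. Part B charges the losses to selections from $\mathcal A^*$. Part C shows that these selections repay the charge.

**Part A.** Fix a round. At its start, let
$$\Gamma=\mathrm{OPT}-\Phi,\qquad a=|\mathcal A^*\cap C|,\qquad\rho=\frac{\max(\Gamma,0)}{k-a/2}\le\frac{2v}k.$$
Let $Y$ be the largest $s_o$ over $o\in\mathcal A^*\setminus C$. Let $M$ be the largest of $0$, $\tau$ and all the other $s_i$. Given the past, $Y$ and $M$ are independent. Put
$$U=\min\{\rho,(\rho-Y)_+\},\quad x=(\rho-M-8w)_+,\quad Z=\min(U,x),\quad I=\mathbf 1[U<x].$$
If $I=1$, then $Y>M+8w$, so by Lemma 3(a) the round selects an element of $\mathcal A^*\setminus C$. In all cases, $\min\{\rho,\max(M,Y)\}\ge\rho-Z-8w$. By Lemmas 3(a) and 4(b), the round therefore increases $\Phi+B$ by at least
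$$\beta(\rho-Z-16wk/r).\tag{5}$$

**Part B.** Let $\kappa=ck/2$. For $0\le u<\rho$, (1) gives
$$\sum_{o\in\mathcal A^*\setminus C}(G_o-\rho+u)_+\ge\Gamma-(k-a/2)(\rho-u)\ge ku/2.$$
The handicaps are independent and exponential, so
$$\Pr(U>u)=\exp\Big(-c\sum_{o\in\mathcal A^*\setminus C}(G_o-\rho+u)_+\Big)\le e^{-\kappa u}.$$
For $u\ge\rho$, this probability is zero.

Set $b=2/\kappa=4vr/(Kk^2)$ and $\eta=Kk/(4v)\le\kappa/2$. For fixed $x$, the quantity $Z-bI$ is nondecreasing in $U$. Conditionally on the past and on $M$, we get
$$\mathbb E\,e^{\eta(Z-bI)}\le e^{-\eta b}\frac{\kappa}{\kappa-\eta}\big(1-e^{-(\kappa-\eta)x}\big)+e^{-(\kappa-\eta)x}\le1,$$
because $\kappa/(\kappa-\eta)\le1+\eta b$. The product of these exponentials over the rounds is thus a nonnegative supermartingale. By Ville's inequality, with probability $0.99$,
$$\sum_jZ_j\le\sum_jb_jI_j+5/\eta\le\sum_jb_jI_j+20\alpha v.\tag{6}$$

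**Part C.** The gap $\Gamma_j$ never increases. We may assume that $\Gamma_j\ge\mathrm{OPT}/4\ge v/32$ throughout, since otherwise we are done. Then $\rho_j\ge\Gamma_j/k+a_jv/(64k^2)$, and (5) gives
$$\Gamma_{j+1}\le\Big(1-\frac{\beta_j}k\Big)\Gamma_j-\frac{v\beta_ja_j}{64k^2}+Z_j+\frac{16wk\beta_j}{r_j}+B_{j+1}-B_j.$$
Every product of factors $1-\beta_j/k$ lies between $(1-1/k)^k\ge1/4$ and 1. Unrolling the recursion and using (4) and Lemma 4(c), we obtain
$$\Gamma_{\rm end}\le\mathrm{OPT}\prod_j\Big(1-\frac{\beta_j}k\Big)-\frac v{256k^2}\sum_j\beta_ja_j+\sum_jZ_j+18\alpha v.\tag{7}$$
A round with $I_j=1$ raises $a$ for all later rounds, and these spend at least $r_j-2$. There are at most $k$ such rounds, so $\sum_jr_jI_j\le\sum_j\beta_ja_j+2k$. For $K\ge1024$, this gives
$$\sum_jb_jI_j\le\frac v{256k^2}\sum_j\beta_ja_j+8\alpha v.$$
Substituting this and (6) into (7) proves the lemma. ∎

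**Lemma 6.** *Let $p\ge2$. Step 2 of Algorithm 2 can be implemented so that, with probability $0.9$, all estimates are accurate and the cost is $\tilde O(nw^{1-p}/v+\mathrm{poly}(1/w))$.*

*Proof.* Suppose first that coordinates of $y$ and membership in $D$ can be read exactly. The estimates in $\mathtt{pour}$ are accurate by Hoeffding's inequality. By Lemma 3(b) and Markov's inequality, $|E|\le\gamma n$ in every round, except with probability $O(w^3)$.

**Part A: a substitute background.** Consider a stage $d\le1/2$ with $S\neq\emptyset$, and assume that all earlier estimates were accurate. Then $\tau\le2v/k$. Define
$$V=\{i:h_i\le16d\},\qquad t=1-e^{-16cd},\qquad\pi=\frac\lambda{18dt},\qquad z=\max(y\mathbf 1_V/t,\ \pi\mathbf 1_S),$$
with the maximum taken coordinatewise. Here $w\le t\le16cd$ and $\pi\le1/(18nw^2)$. We claim that $G_i(C,z)$ is close to $G_i(C,y)$ for every $i$.

The set $V$ contains each element independently with probability $t$. Averaged over $V$, the set $P(y\mathbf 1_V/t)$ contains each $j$ independently, with a probability within $y_j^2/(2t)$ of $1-e^{-y_j}$. Since $y_j\le2/(nw)$, the mean of $G_i(C,y\mathbf 1_V/t)$ is within $2w^4$ of $G_i(C,y)$.

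Changing whether $j\in V$ changes this quantity by at most $2/(nw^2)$. By McDiarmid's inequality, it is within $w/10$ of its mean except with probability
$$2e^{-nw^6/200}\le2e^{-n^{1/7}/200}.$$
As $n\ge K^7$, this survives a union bound over all elements, stages and rounds.

Next, take $i\in S\cap V$ that is not an exception in Lemma 4(a). Either $y_i\ge\lambda/w$, or Lemma 3(b) and $G_i\ge0$ give
$$\frac\lambda{y_i+\lambda}\le\min(9d,\ \tau+w)\le\min(9d,\ 1/2).$$
In both cases $y_i\ge\lambda/(18d)$, so $z_i=y_i/t$. Thus $z$ differs from $y\mathbf 1_V/t$ only on $E$ and the exceptions. The $\ell_1$ distance is at most $2\gamma n\pi\le w/9$. Altogether, $|G_i(C,z)-G_i(C,y)|\le w/4$.

**Part B: cost of the races.** Draw a pool of $\tilde O(w^{-2})$ copies of $C\cup P(z-\pi\mathbf 1_S)$, and let $Q$ be uniform on the pool. By Hoeffding's inequality, $\mathbb E\Delta(i|Q\cup P(\pi\mathbf 1_S))$ is within $w/4$ of $G_i(C,z)$ for all $i$.

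Apply Lemma 2 with accuracy $d/2$, $\sigma=\omega_0=1$ and $\omega_1=w/16$. This gives all the required $\hat G_i$ from $\tilde O(1/(\pi d^2))=\tilde O(c/\lambda)$ samples. By Lemma 4(d), the rates $c$ sum to $\tilde O(k/v)$ over the rounds. The races therefore use $\tilde O(n/(vw))$ samples, each of expected cost $\tilde O(w^{2-p})$. Markov's inequality bounds the total.

**Part C: reading $y$.** All coordinates of $y$ and $z-\pi\mathbf 1_S$ are at most $2/(nw^2)$. We can therefore draw pool members by thinning a Poisson number, with mean $2/w^2$, of uniformly random elements. There are at most $k/\gamma^2+O(1/w)$ steps of $\mathtt{pour}$. Hence $y$ and $D$ are read at only $\mathrm{poly}(\ell/w)$ uniformly random coordinates, whose sequence we may fix in advance.

To read coordinate $i$, replay its comparisons with the stored thresholds $\theta$, evaluating $F$ on the stored pools within $\zeta$. In the process with exact comparisons, each $\theta$ is drawn after the number compared with it is determined. It falls within $2\zeta$ of that number with probability at most $4\zeta/w$. For a suitable $\zeta=1/\mathrm{poly}(\ell/w)$, all reads are therefore exact with probability $0.99$. Their total cost is $\mathrm{poly}(\ell/w)$. ∎

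**Theorem 3.** *Let $p\ge2$ and $0\le\epsilon\le1/10$. There is an algorithm that, with probability at least $2/3$, returns at most $k$ elements of value at least $(1-e^{-1}-\epsilon)\mathrm{OPT}$ at cost*
$$\tilde O\Big(\frac{n\,(k/\bar\epsilon)^{p-1}}{\mathrm{OPT}^p}+\mathrm{poly}(k/\mathrm{OPT})\Big).$$

*Proof.* Find $v$ as in Theorem 2. If $k<6$ or $n<w^{-7}$, Theorem 1 with $\epsilon_1=w$ gives the result at cost $O(nkw^{-p})$, which is within the bound. Otherwise run Algorithm 2.

Suppose step 2 ends with budget $r\in[0,1)$ after $q$ selections. If $y=0$, then $r=0$ and we return $C$. Otherwise make $k-q$ independent draws from $y/|y|$. Since $|y|\ge\gamma^2/2$, rejection sampling needs only polynomially many further reads. Let $i$ be the last draw, and let $\mathcal A$ consist of $C$ and the other draws.

Lemma 4(c) gives $k-q-r\ge|y|$. By (2),
$$W=rF(\mathcal A)+(1-r)F(\mathcal A\cup i)$$
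has mean at least $\Phi$. Taking the best of $O(1/w)$ trials, evaluated within $w$, gives $W\ge\Phi-3w$ with probability $0.99$.

Now evaluate all one-element extensions of $\mathcal A$ within $\alpha v$, and return the best. This costs $n(\alpha v)^{-p}$, which is within the bound because $1/\alpha\le Kk$. The best extension has value at least $F(\mathcal A\cup i)$, and also at least $F(\mathcal A)+(\mathrm{OPT}-F(\mathcal A))/k$. Weight these two bounds by $1-r$ and $r$, and use $F(\mathcal A)\le W$. The output $\mathcal A^P$ then satisfies
$$\mathrm{OPT}-F(\mathcal A^P)\le(1-r/k)(\mathrm{OPT}-W)+2\alpha v.$$
By Lemma 4(c), $q\ge2k/3-1\ge k/2$. Hence
$$\Big(1-\frac rk\Big)\prod_j\Big(1-\frac{\beta_j}k\Big)\le\Big(1-\frac1k\Big)^qe^{-(k-q)/k}\le e^{-1-1/(4k)}\le\frac1e-\frac1{12k}.$$
By Lemma 5 and (3), the approximation ratio is at least $1-e^{-1}+1/(12k)-O(\alpha)$. For large $K$, the last term is at most $\bar\epsilon/24$, which proves the theorem. ∎

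The proof leaves slack $\bar\epsilon/24$ in the ratio. Repeating $O(\log(1/\delta))$ times and comparing the outputs therefore raises the success probability to $1-\delta$. The same applies to Theorem 2, run with $\epsilon/2$.

## 6 Lower Bounds

Fix $v\in(0,1]$. Consider an algorithm that, on every instance with $\mathrm{OPT}=v$, achieves ratio $1-e^{-1}-\epsilon$ at cost at most $T$ with probability $2/3$. We stop it before it exceeds cost $T$, so it makes at most $T$ calls.

### 6.1 Many moderately tight bounds are needed

We use the following result [Razborov, 1992]. Two players hold strings $x,x'\in\{0,1\}^N$ that share at most one position equal to 1. Deciding whether they share one, with public randomness and error at most $1/3$, requires $\Omega(N)$ bits of communication.

**Lemma 7.** *If $\epsilon\le1/10$ and $n\ge Kk$, then $T=\tilde\Omega(nk^{p/2}/v^p)$.*

*Proof.* We may assume $T\le nk^{p/2}/v^p$, so that $\log T=O(\ell)$. The players take strings of length $n-k+1$, append $k-1$ common ones, and apply a public random permutation. They run the algorithm, with public randomness, on
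$$F(\mathcal A)=v\min\Big\{1,\ \sum_{i\in\mathcal A}\frac{1+50x_i+50x_i'}{101k}\Big\}.$$
If the original strings intersect, then $\mathrm{OPT}=v$, and a successful output contains at least $k/20$ common positions. By symmetry, the output contains the original common position with probability at least $1/30$. The players can check this with $O(k)$ bits. A constant number of repetitions thus solves their problem.

It remains to simulate $\mathtt{tighten}$. Sets with more than $101k$ elements have value $v$. For the other sets, the players keep public vectors $\hat x,\hat x'\in\mathbb R^n$, initially zero. The default answer is $F$ computed from these vectors. A player *objects* to a call $(\mathcal A,\omega)$ if the sums of her true and public vectors over $\mathcal A$ differ by more than $\omega k/v$. If neither objects, the default answer is valid.

Each player privately runs ahead with default answers and announces the index of her first objection, if any. At the earlier index, both announce their true sums and the call is answered exactly. Each public vector is then projected orthogonally onto the hyperplane with the announced sum. This takes $O(\ell)$ bits per objection.

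Projection never increases the squared distance to the true vector, which starts at no more than $n$. For the objector, it decreases this distance by at least $(\omega k/v)^2/(101k)$. Put $\omega^*=v\sqrt{101K\ell/k}$. There are at most $2n/(K\ell)$ objections to calls with $\omega\ge\omega^*$, and at most $T(\omega^*)^p$ other calls. The total communication is
$$O\big(n/K+\ell\,T(\omega^*)^p+k\big).$$
This must be $\Omega(n)$, so $T=\Omega\big(n/(\ell(\omega^*)^p)\big)$. ∎

### 6.2 Some very tight bounds are needed

**Lemma 8.** *There is a constant $K_p$ such that, if $\bar\epsilon\le10^{-3}$ and $n\ge(k/v)^{K_p}$, then $T=\Omega(n(k/\bar\epsilon)^{p-1}/v^p)$. This holds even when $F$ is a scaled information gain of conditionally independent sensors.*

*Proof.* The hidden state consists of $k$ fair bits. The set $\mathcal A^*$ is a uniformly random set of $k$ sensors, each revealing its own bit. Every other sensor independently reveals the whole state with probability $q=(1-10\bar\epsilon)/k$, and nothing otherwise. A set of $s$ sensors, $a$ of them in $\mathcal A^*$, has scaled information gain
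$$f(a,s)=v\big[1-(1-a/k)(1-q)^{s-a}\big].$$
Thus $\mathrm{OPT}=v$. If $s\le k$ and $t=a/k\le11\bar\epsilon$, then
$$\log(1-f/v)\ge-t-t^2-(1-t)(1-10\bar\epsilon)-1/k\ge-1+7\bar\epsilon.$$
Such a set misses the required ratio. Moreover, for $a<\min(s,11\bar\epsilon k)$,
$$0\le f(a+1,s)-f(a,s)\le\frac vk(1-q)^{s-a-1}\Big(10\bar\epsilon+\frac ak\Big)\le\delta_s:=\frac{60\bar\epsilon v}ke^{-s/(2k)}.$$

Call a request on a set of size $s$ *narrow* if $\omega<10\delta_s$. The oracle answers a narrow request exactly and marks its elements as *exposed*. It answers any other request with $f(a',s)$, where $a'$ counts the exposed elements of $\mathcal A^*$ in the set. If that answer would be invalid, it gives the exact value instead. We analyze the imaginary run without this last correction and show that the correction is rarely needed.

A narrow request costs at least
$$(10\delta_s)^{-p}\ge\Big(\frac{k}{600\bar\epsilon v}\Big)^p\frac{ps}{2k}.$$
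Suppose $T$ is a small enough constant multiple of $n(k/\bar\epsilon)^{p-1}/v^p$. Then $T\le n^2$, and at most $\bar\epsilon n/100$ elements are ever exposed.

Given the history and the status of the exposed elements, the rest of $\mathcal A^*$ is uniform among at least $n/2$ unexposed elements. By Markov's inequality, at most $\bar\epsilon k$ elements of $\mathcal A^*$ are exposed, with probability $0.98$. A set of size at most $\sqrt n$ contains ten unexposed elements of $\mathcal A^*$ with probability at most $(2k/\sqrt n)^{10}\le n^{-3}$.

With probability $0.9$, therefore, all answers on such sets are valid, and the output contains at most $11\bar\epsilon k$ elements of $\mathcal A^*$. Answers on larger sets are always valid, because their error is at most $e^{1-\sqrt n/(2k)}\le T^{-1/p}\le\omega$. On this event the real and imaginary runs coincide and the algorithm fails, a contradiction. ∎

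The following theorem combines Theorems 2 and 3 with Lemmas 7 and 8.

**Theorem 4.** *Under Assumption 1, let $k\ge1000$ and $0\le\epsilon\le10^{-3}$, and let $n$ exceed a sufficiently large power of $k/\mathrm{OPT}$, depending only on $p$. The optimal worst-case cost of achieving ratio $1-e^{-1}-\epsilon$ with probability $2/3$ is*
$$\tilde\Theta\Big(\frac{n\,k^{p/2}}{\mathrm{OPT}^p}\Big)\quad\text{for }p\le2\text{ and fixed }\epsilon>0,$$
$$\tilde\Theta\Big(\frac{n\,\big(k\min(k,1/\epsilon)\big)^{p-1}}{\mathrm{OPT}^p}\Big)\quad\text{for }p\ge2\text{ and every }\epsilon.$$
*The first bound needs only $n\ge Kk$.*

For the entropy estimator of Section 3, with constant $\mathrm{OPT}$ and $\epsilon\ge1/k$, the leading term falls from $Nnk^4/\epsilon^3$ posterior samples to $Nnk^2/\epsilon^2$, up to logarithms. No method that relies only on the validity of the resulting confidence bounds does better.

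## 7 Related Work

Our model adds an explicit price to that of Satsangi et al. [2016], and $\mathtt{race}$ adapts their pruning procedure. Lazier greedy maximization [Mirzasoleiman et al., 2015] reduces the number of evaluations but not their accuracy.

For unbiased noise, Singla et al. [2016] and Chen et al. [2023] sample adaptively and obtain gap-dependent bounds, which remain quadratic in $1/\epsilon$ in the worst case. The analysis of Fourati et al. [2024] gives $\tilde O(nk^2/\epsilon^2)$ samples. Tajdini et al. [2024] prove regret lower bounds against an approximate greedy solution. That benchmark differs from ours, and Algorithm 2 does not try to follow a greedy path. Horel and Singer [2016] and Aggarwal [2026] study oracle errors of a given size, whereas our algorithms choose and pay for the accuracy of each call.

Several ingredients come from earlier work.

- The procedure $\mathtt{sample}$ is the randomized telescoping estimator of McLeish [2011] and Rhee and Glynn [2015]. Lemma 2 is a gradient estimate in the spirit of Flaxman et al. [2005].
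- In Algorithm 1, step 2 resembles sample-and-prune [Kumar et al., 2013]. Step 4 uses the non-oblivious gradient of Filmus and Ward [2014] and Zhang et al. [2022].
- Exponential perturbations appear in Kalai and Vempala [2005], and exploration inversely proportional to a gap appears in Abe and Long [1999]. Conforti and Cornuéjols [1984] exploit overlap between greedy and optimal solutions. To our knowledge, using that overlap to pay for wide confidence bounds is new.
- Lemma 7 follows Peng and Rubinstein [2025] in deriving a near-linear lower bound from communication complexity. Its treatment of wide requests borrows the lazy updates of Hardt and Rothblum [2010]. Lemma 8 uses a planted instance in the tradition of Nemhauser and Wolsey [1978].

## 8 Conclusions & Future Work

We determined how the cost of maximizing a submodular function from confidence bounds scales with $n$ and $k$, for every polynomial rate of tightening and large $n$. For $p\ge2$ we also determined its dependence on $\epsilon$, including the exact ratio $1-e^{-1}$.

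Several questions remain open. We do not know the dependence on $\epsilon$ for $p<2$. The additive polynomial in Theorem 3 has high degree, so that result is asymptotic, and we have not tested the algorithms empirically. Our algorithms may evaluate sets with more than $k$ elements. Finally, our lower bounds use errors that depend on earlier calls, and estimators without memory might permit further savings.
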